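# Capacity Loss of Quasi-Static Channels with Causal Side Information Hidden from the Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the capacity that a quasi-static block-memoryless channel loses because the receiver, which knows the state, does not see the noisy causal channel side information (CSI) available at the transmitter. For $q$ inputs and block length $n\to\infty$, the worst-case loss over all finite channels and all CSI processes is within absolute constant factors of $\sqrt{q\ln q/n}$. The order $n^{-1/2}$ is reached, with a memoryless binary feedback link of bias $n^{-1/2}$, by every binary-input channel whose states have no common optimal input distribution.

## I. INTRODUCTION

Farmanbar and Khandani [1] found the capacity of a block-memoryless (BM) channel with arbitrary causal CSI at the transmitter (CSIT) and at the receiver (CSIR). Their formula extends that of Goldsmith and Médard [2], which requires the CSIT to be a function of the CSIR. The motivating example in [1] is a quasi-static channel with a noisy feedback link, where the decoder cannot tell what the encoder has learned. We ask how much capacity this ignorance costs, that is, how far apart the two formulas can be when blocks are long.

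The formula of [1] is an optimization over Shannon strategies [3], [4]. Kramer bounded the number of strategies needed [5] and computed rates for fading channels whose receiver does not know the CSIT [6]. For binary inputs and block length one, Xu *et al.* [7] showed that sufficiently noisy CSIT can be entirely useless. The closest general estimate of the loss is Jafar's genie bound [8, Theorem 2]: revealing a variable to the receiver gains at most its entropy. This does not vanish with the block length when every CSIT symbol carries fresh noise. We know of no earlier bound that vanishes uniformly over CSIT processes, and of no matching converse.

We show that, for finite quasi-static channels whose state is known at the receiver, the worst-case loss has order $\sqrt{q\ln q/n}$ as $n\to\infty$. By the genie bound, withholding the state itself costs at most $(\ln|\mathcal S|)/n$, where $\mathcal S$ is the state alphabet. Thus, for a fixed channel, not knowing the transmitter's belief about the state can be far more costly than not knowing the state.

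The key observation is that this belief is a martingale, so a suitably regularized optimal input distribution has a bounded budget for movement. Budgets of this kind go back to Aumann and Maschler [9]. Trading stale decisions against costly updates is familiar from online learning [10], and the logarithmic barrier we use comes from interior-point methods [11]. The main difficulties are to describe each update with $O(q)$ nats on average, and to prove converses against arbitrary strategies.

Logarithms are natural, $X^n=(X_1,\dots,X_n)$, and $\|v\|_A^2=v^{\mathsf T}Av$. We write $pW$ for the output law of channel $W$ under input law $p$, and $I(p,W)$ for the mutual information. The Donsker–Varadhan inequality is $\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f$.

## II. CHANNEL MODEL

All alphabets are finite. There are $q\ge2$ inputs, and $L=\ln q$. A state $S$ is fixed for a block of $n$ uses, during which
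$$p(y^n|x^n,s)=\prod_{i=1}^nW_s(y_i|x_i).$$
The CSIT $U^n$ has an arbitrary joint law with $S$, and blocks are independent and identically distributed. Unless stated otherwise, the CSIR is $S$.

A strategy $T$ is a random sequence of maps, independent of $(S,U^n)$, which produces $X_i=T_i(U^i)$. By [1, Theorem 1], the capacities without and with $U^n$ at the receiver are
$$C=\max_T\frac1nI(T;Y^n|S),\qquad C^*=\max_T\frac1nI(T;Y^n|S,U^n).\tag1$$
The second is the capacity of [2]. Let $\Delta(n,q)$ be the supremum of $C^*-C$ over all such channels and CSIT processes.

For a law $\pi$ on the states, let $I_\pi(p)$, $d_\pi(x,p)$ and $D_\pi(p'\|p)$ be the $\pi$-averages of $I(p,W_s)$, $D(W_s(\cdot|x)\|pW_s)$ and $D(p'W_s\|pW_s)$. Then
$$I_\pi(p')=\sum_xp'(x)\,d_\pi(x,p)-D_\pi(p'\|p).\tag2$$
Put $\varphi(\pi)=\max_pI_\pi(p)$. A maximizer $p$ satisfies $d_\pi(x,p)\le\varphi(\pi)$ for all $x$, with equality on its support. The posteriors $\pi_i=P(S=\cdot\,|U^i)$ form a martingale.

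## III. CAPACITY LOSS DUE TO HIDDEN CSIT

We first evaluate $C^*$. Let $p_i^*$ maximize $I_{\pi_i}$, and let $R$ be the product of the laws $p_i^*W_S$. Since $X_i$ and $S$ are independent given $U^i$,
$$I(T;Y^n|S,U^n)=\sum_i\mathbb E\,d_{\pi_i}(X_i,p_i^*)-\mathbb E\,D(P_{Y^n|S,U^n}\|R).$$
The sum is at most $\sum_i\mathbb E\varphi(\pi_i)$. Drawing the $X_i$ independently from $p_i^*$ attains this value and makes the divergence zero. The left side also equals $I(T;Y^n|S)+I(T;U^n|Y^n,S)$. Hence
$$nC^*=\sum_{i=1}^n\mathbb E\varphi(\pi_i),\tag3$$
and every strategy satisfies
$$nC^*-I(T;Y^n|S)\ge\mathbb E\,D(P_{Y^n|S,U^n}\|R)+I(T;U^n|Y^n,S).\tag4$$

*Theorem 1:* There are absolute constants $c_1,c_2>0$ such that, for every $q\ge2$,
$$\Delta(n,q)\le c_2\sqrt{\frac{q\ln q}{n}}+\frac{(c_2\ln n)^{q+2}}n\qquad\text{for all }n\ge q^2,\tag5$$
and
$$\liminf_{n\to\infty}\sqrt n\,\Delta(n,q)\ge c_1\sqrt{q\ln q}.\tag6$$

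*Proof:*

***Achievability***: In this part, all implied constants are absolute. Put $\tau=\lceil\sqrt{nq/L}\,\rceil$ and $\eta=1/\tau$, so that $q\le\tau\le n$. Divide the block into $N=\lceil n/\tau\rceil$ windows of lengths $n_k=\tau$, the last possibly shorter. Let $\mu_k$ be the posterior at the first instant of window $k$, and write $I_k,d_k,D_k$ for $I_{\mu_k},d_{\mu_k},D_{\mu_k}$.

Suppose that at this instant the encoder chooses an input distribution $P_k$ from its CSIT. In window $k$, let $X_i$ be the $\xi_i$-quantile of $P_k$, where the $\xi_i$ are independent and uniform on $[0,1]$. This defines a strategy $T$ for which $X^n$ is a function of $(T,P^N)$, and the $X_i$ are independent given $(S,P^N)$. Therefore
$$nC\ge I(T;Y^n|S,P^N)-H(P^N)=\sum_kn_k\mathbb E I_k(P_k)-H(P^N).\tag7$$
Since $\varphi$ is convex, $\mathbb E\varphi(\pi_i)$ is nondecreasing in $i$, and it lies in $[0,L]$. So (3) and (7) give
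$$n(C^*-C)\le\tau L+\sum_kn_k\mathbb E[\varphi(\mu_k)-I_k(P_k)]+H(P^N).\tag8$$
We construct $P^N$ in four steps.

*1) A target that moves little.* Let $p_k$ maximize $F_k(p)=I_k(p)+\eta\sum_x\ln p(x)$. Stationarity gives
$$d_k(x,p_k)+\eta/p_k(x)=I_k(p_k)+\eta q\quad\text{for all }x.$$
In particular $p_k(x)\ge\eta/(L+1)$, so $p_k$ lies in the convex set $\mathcal P=\{p:\min_xp(x)\ge n^{-2}\}$. By (2), every $p$ satisfies
$$I_k(p)=I_k(p_k)+\eta\Big(q-\sum_x\frac{p(x)}{p_k(x)}\Big)-D_k(p\|p_k).\tag9$$
Thus $\varphi(\mu_k)\le I_k(p_k)+\eta q$. With $g(z)=z-1-\ln z\ge0$, it also follows that
$$e_k:=F_k(p_k)-F_k(p_{k-1})=D_k(p_{k-1}\|p_k)+\eta\sum_xg\Big(\frac{p_{k-1}(x)}{p_k(x)}\Big).$$
The martingale property gives $\mathbb EF_k(p_{k-1})=\mathbb EF_{k-1}(p_{k-1})$. Each $F_k(p_k)$ lies in $[-\eta qL,\,L-\eta qL]$. Hence
$$\sum_{k=2}^N\mathbb Ee_k\le L.\tag{10}$$

*2) A metric that is locally Euclidean.* Define the metric $h_k$ by
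$$h_k(p,p')^2=\eta\|p-p'\|_2^2+\sum_{s,y}\mu_k(s)\Big(\sqrt{(pW_s)(y)}-\sqrt{(p'W_s)(y)}\Big)^2.$$
Squared Hellinger distance is at most divergence, so $h_k(p,p')^2\le2\eta+D_k(p\|p')$.

Partition $\mathcal P$ into convex cells according to the label $\gamma(p)=(\lfloor-\log_2p(x)\rfloor)_x$. There are at most $(3\log_2n)^q$ cells. For a cell $\gamma$, let $w=(2^{-\gamma_x})_x$ and
$$A_k(\gamma)=\eta\,\mathrm{Id}+\sum_{s,y}\mu_k(s)\frac{W_s(y|\cdot)W_s(y|\cdot)^{\mathsf T}}{(wW_s)(y)},$$
omitting terms with zero denominator. By Cauchy–Schwarz, $\eta\,\mathrm{Id}\preceq A_k(\gamma)\preceq2n^2\,\mathrm{Id}$.

Let $\gamma$ be the cell of $(p+p')/2$, so that $w\le p+p'\le2w$. From $u+v\le(\sqrt u+\sqrt v)^2\le2(u+v)$ we obtain
$$\tfrac14\|p-p'\|^2_{A_k(\gamma)}\le h_k(p,p')^2\le\|p-p'\|^2_{A_k(\gamma)}.\tag{11}$$
If $p$ and $p'$ share the cell $\gamma$, bounding divergence by $\chi^2$ gives
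$$D_k(p'\|p)\le2\|p-p'\|^2_{A_k(\gamma)}\le8h_k(p,p')^2.\tag{12}$$

*3) The metric is cheap to describe.* For fixed $\gamma$, the matrices $A_k=A_k(\gamma)$ form a martingale. Declare a refresh at $k=1$, and thereafter whenever $\frac12A_\sigma\preceq A_k\preceq2A_\sigma$ fails, where $\sigma$ is the last refresh time.

Let $\sigma'$ be the next refresh time, or $N$ if there is none. By optional stopping, $A_\sigma^{-1/2}A_{\sigma'}A_\sigma^{-1/2}$ has conditional mean $\mathrm{Id}$. If $\lambda_1,\dots,\lambda_q$ are its eigenvalues, then
$$\mathbb E[\ln\det A_\sigma-\ln\det A_{\sigma'}]=\mathbb E\sum_rg(\lambda_r).$$
At a refresh, some $\lambda_r$ lies outside $[\frac12,2]$, so $g(\lambda_r)>1/6$. Telescoping shows that the expected number of refreshes is at most $1+6q\ln(2n^3)$.

At each refresh, record the time and the matrix, with its entries rounded to the nearest multiple of $\eta/(2q)$. This takes $O(q^2\ln n)$ nats. The record $Z$ of all refreshes in all cells therefore has
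$$H(Z)\le(O(\ln n))^{q+2}.\tag{13}$$
The rounding error has operator norm at most $\eta/4$. So the latest recorded matrix $\tilde A_k(\gamma)$ satisfies $\frac13A_k(\gamma)\preceq\tilde A_k(\gamma)\preceq3A_k(\gamma)$. Put $\tilde h_k(p,p')=\|p-p'\|_{\tilde A_k(\gamma)}$, where $\gamma$ is the cell of the midpoint. This function is known to the encoder at the start of window $k$, and is determined by $Z$. By (11),
$$h_k/2\le\tilde h_k\le4h_k.\tag{14}$$

*4) Quantization.* Put $\epsilon=\sqrt{\eta q}$, and let $P_0$ be uniform. Given $P_{k-1}$, let $\gamma_k=\gamma(p_k)$, and let $m_k$ be the least positive integer with $\tilde h_k(P_{k-1},p_k)\le m_k\epsilon$. Consider the set
$$\{p\in\mathcal P:\ \gamma(p)=\gamma_k,\ \tilde h_k(P_{k-1},p)\le m_k\epsilon\}.$$
By (14) and the triangle inequality for $h_k$, its diameter in the norm $\|\cdot\|_{\tilde A_k(\gamma_k)}$ is at most $16m_k\epsilon$. Choose by a fixed rule a maximal $\epsilon$-separated subset in this norm. By comparing volumes, it has at most $(33m_k)^q$ points. Let $P_k$ be one of them within distance $\epsilon$ of $p_k$.

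Then $h_k(P_k,p_k)\le2\epsilon$ and $P_k\le2p_k$. So (9) and (12) give
$$\varphi(\mu_k)-I_k(P_k)\le34\eta q.\tag{15}$$

It remains to bound $H(P^N)$. Since $h_k^2$ is affine in $\mu_k$, for $k\ge2$,
$$\mathbb Eh_k(P_{k-1},p_{k-1})^2=\mathbb Eh_{k-1}(P_{k-1},p_{k-1})^2\le4\epsilon^2.$$
Thus $\mathbb Eh_k(P_{k-1},p_k)^2\le10\epsilon^2+2\mathbb Ee_k$, and $\mathbb Em_k^2=O(1+\mathbb Ee_k/(\eta q))$.

An integer-valued variable $J$ has $H(J)\le\ln3+\mathbb E|J|\ln2$. Also $|\ln z|\le1+g(z)$. Consequently
$$H(\gamma_k-\gamma_{k-1})+H(m_k)+q\,\mathbb E\ln(33m_k)=O(q+\mathbb Ee_k/\eta).$$
The first window costs $O(q\ln n)$, because $h_1\le2$. The sequence $P^N$ is determined by $Z$, the pairs $(\gamma_k,m_k)$ and the indices of the chosen points. By (10) and (13),
$$H(P^N)\le O(Nq+\tau L)+(O(\ln n))^{q+2}.$$
Substituting this and (15) into (8) proves (5), since $\tau L$, $n\eta q$ and $Nq$ are all $O(\sqrt{nqL})$.

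***Converse***: We assume that $q$ exceeds a large absolute constant. For the finitely many smaller $q$, take a binary-input channel covered by Theorem 2 below and duplicate an input, which changes neither capacity. From now on $q$ is fixed and $n\to\infty$.

*1) The channel and the CSIT.* Put $a=e^5$, $\alpha=1/(4000a^7)$ and $M=\lceil\alpha^{-2}\rceil$. The states are the vectors $s\in\{1,2\}^q$. The channel $W_s$ delivers input $x$ with probability $\alpha s_x$ and erases it otherwise. Let
$$\tau=\Big\lceil\sqrt{nMq/(2L)}\Big\rceil,\qquad N=\lfloor n/\tau\rfloor,\qquad\delta=\sqrt{q/\tau},$$
so that $NM\delta^2/2\to L$. Windows $1,\dots,N$ have length $\tau$, and window $N+1$ holds the remaining symbols.

Define a random walk in $\mathbb R^q$ by $\theta_1=0$ and $\theta_{j+1}=\theta_j+\delta(B_j+B_j')$. Here $B_j$ is uniform on $\{\pm1\}^q$ and $B_j'$ is a sum of $M-1$ further such vectors, all independent. Let $K\ge1$ be an independent geometric variable with mean $N$. Given these variables, the $S_x$ are independent, and $S_x=2$ with probability $(1+\sin\theta_{K+1}(x))/2$.

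Put $G_j=(\theta_{\min(j,K+1)},\mathbf 1\{K\ge j\})$ and $G=(G_1,\dots,G_{N+1})$. Call window $j$ *active* if $j\le\min(K,N)$. Throughout window $j$, the CSIT symbol $\mathbf U_j$ is $(G_j,B_j)$ if the window is active, and $G_j$ otherwise. The posterior of $S$ depends only on the current symbol.

*2) Reduction to one window.* Let $\mathbf Y_j$ be the outputs in window $j$. Let $T^{(j)}$ be the map from $\mathbf U_j$ to the inputs of that window, as determined by $T$ and the earlier CSIT. Given $G_j$, it is independent of $(\mathbf U_j,S)$. Given $(S,G)$, the $\mathbf U_j$ are independent, and the law of $B_j$ in an active window depends only on $(\theta_j,\theta_{j+1})$. Hence
$$\begin{align}
I(T;Y^n|S)&\le I(T;Y^n|S,G)\le\sum_jI(T^{(j)};\mathbf Y_j|S,G)\tag{16}\\
&\le\sum_j\big[I(T^{(j)};\mathbf Y_j|S,G_j)+I(\mathbf U_j;G|S,G_j,T^{(j)})\big]\tag{17}\\
&\le\sum_jI(T^{(j)};\mathbf Y_j|S,G_j)+\frac qM\sum_{j\le N}\Pr\{K\ge j\}.\tag{18}
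\end{align}$$
In (16), the first step uses the independence of $T$ from $(S,G)$, and the second is the converse argument of [1] applied to windows. Inequality (17) follows from the chain rule and data processing. For (18), an active window contributes at most $I(B_j;B_j+B_j')$. In each coordinate this is at most $\mathbb E[(\mathbb E[B_j(x)\,|\,B_j(x)+B_j'(x)])^2]=1/M$.

In an inactive window, the first term of (18) is at most that window's share of (3). We therefore fix an active window and its starting point $\theta$, and drop the index $j$. All $o(1)$ terms below are uniform in $\theta$ and in the strategy.

*3) The effect of $B$ on the posterior.* Let $\pi_b$ be the posterior given $B=b$, and $\bar\pi$ its average over $b$. Let $\bar p$ maximize $I_{\bar\pi}$, and put $\bar\varphi=\varphi(\bar\pi)$. Since $K$ is memoryless,
$$\mathbb E[S_x|b]=\tfrac32+\tfrac\kappa2\sin(\theta_x+\delta b_x),\qquad\kappa=\mathbb E(\cos\delta)^{MK-1}\to\frac1{1+L},$$
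where the expectation defining $\kappa$ uses the unconditional law of $K$. The coordinates of $S$ are independent given $(K,b)$. Hence, if changing $s_y$ alone changes a function $f(s)$ by at most $\omega$, then flipping $b_y$ changes $\mathbb E[f(S)|b]$ by at most $\omega\kappa\delta|\cos\theta_y|$.

Every input has $\bar p_x>0$, since otherwise $d_{\bar\pi}(x,\bar p)=\infty$. With $\ell_x=-\ln\bar p_x$,
$$D(W_s(\cdot|x)\|\bar pW_s)=\alpha s_x\ell_x+(1-\alpha s_x)\ln\frac{1-\alpha s_x}{1-\alpha\sum_y\bar p_ys_y}.\tag{19}$$
The last term has modulus at most $2\alpha$. It changes by at most $2\alpha\bar p_y$ when $s_y$ changes, for $y\ne x$.

The equalities $d_{\bar\pi}(x,\bar p)=\bar\varphi$ show that the numbers $\ell_x\mathbb ES_x$ differ from one another by at most $4$. The means $\mathbb ES_x\ge1$ differ by at most $\kappa$, and $\kappa L<1$ for large $n$. Some $\ell_y$ is at most $L$ and some is at least $L$. It follows that $|\ell_x-L|\le5$, that is,
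$$1/(aq)\le\bar p_x\le a/q.\tag{20}$$

Put $r_x(b)=d_{\pi_b}(x,\bar p)-\bar\varphi$, so that $\mathbb Er_x(B)=0$. By (19), for large $q$ and $n$:

- Flipping $b_x$ changes $r_x$ by an amount whose modulus is between $\frac34\alpha\delta|\cos\theta_x|$ and $2\alpha\delta|\cos\theta_x|$.
- Flipping $b_y$, for $y\ne x$, changes $r_x$ by at most $\alpha\delta\bar p_y|\cos\theta_y|$.

In particular $|r_x|\le3\alpha\delta$.

*4) The gain when $B$ is revealed.* Let $\bar r=\sum_x\bar p_xr_x$ and $V=\sum_x\bar p_x(r_x-\bar r)^2$. For large $n$, the vector $p_x=\bar p_x(1+(r_x-\bar r)/(4\alpha))$ is a distribution. Each $W_s$ is a degraded version of the erasure channel that passes a symbol with probability $2\alpha$. Hence $D_{\pi_b}(p\|\bar p)\le2\alpha D(p\|\bar p)\le V/(8\alpha)$, and (2) gives
$$\varphi(\pi_b)\ge\bar\varphi+\bar r+V/(8\alpha).$$
Flipping $b_x$ changes $\bar r$ by at most $3\bar p_x\alpha\delta|\cos\theta_x|$. For large $q$, it therefore changes $r_x-\bar r$ by at least $\frac12\alpha\delta|\cos\theta_x|$. Thus $\mathbb E(r_x-\bar r)^2\ge\alpha^2\delta^2\cos^2\theta_x/16$. Using $\tau\delta^2=q$ and (20),
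$$\tau\,\mathbb E\varphi(\pi_B)\ge\tau\bar\varphi+\frac\alpha{128a}\sum_x\cos^2\theta_x.\tag{21}$$

*5) The gain when $B$ is hidden.* Let $T'$ be the window's strategy and $\mathbf X=T'(B)$. Let $\nu_x$ count the occurrences of $x$ in $\mathbf X$, and put $v=\nu-\tau\bar p$. Since $\mathbb E\bar r(B)=0$,
$$I(T';\mathbf Y|S)=\tau\bar\varphi+\mathbb E\langle v,r(B)\rangle-I(B;\mathbf Y|T',S)-\mathbb ED\big(P_{\mathbf Y|S}\,\|\,(\bar pW_S)^{\otimes\tau}\big).$$
Further erase each received $x$ with $S_x=2$ with probability $1/2$. The result $\mathbf Y'$ is $\mathbf X$ observed through an erasure channel of pass probability $\alpha$. Let $Q'$ be the output law of this channel for input law $\bar p^{\otimes\tau}$. Since $\delta\to0$, we have $I(B;S)=o(1)$. Data processing therefore gives
$$I(T';\mathbf Y|S)\le\tau\bar\varphi+\mathbb E\langle v,r(B)\rangle-I(B;\mathbf Y',T')-D(P_{\mathbf Y'}\|Q')+o(1).\tag{22}$$

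Put $\psi=\ln\cosh$. We claim that
$$\mathbb E\langle v,r(B)\rangle\le I(B;\mathbf Y',T')+\sum_x\mathbb E\psi(a\alpha\delta v_x)+o(1).\tag{23}$$
For a fixed vector $\hat v$, expose the signs of $B$ one at a time. The $y$th martingale increment of $\langle\hat v,r(B)\rangle$ is a fair sign times a predictable factor. By step 3, this factor has modulus at most $\alpha\delta(|\hat v_y|+a\|\hat v\|_1/(2q))$. Convexity of $\psi$ then gives
$$\ln\mathbb Ee^{\langle\hat v,r(B)\rangle}\le\sum_x\psi(a\alpha\delta\hat v_x).$$
By Donsker–Varadhan, (23) holds with $v$ replaced by any function $\hat v$ of $(\mathbf Y',T')$.

Given $T'$, there are at most $2^q$ candidate input strings. Choose by a fixed rule one that is consistent with $\mathbf Y'$, and let $\hat v$ be its centered count vector. A candidate at Hamming distance $d$ from $\mathbf X$ is consistent with probability $(1-\alpha)^d$. So $\mathbb E\|v-\hat v\|_1\le2^{q+1}/\alpha$. Since $r=O(\delta)$ and $\psi$ is 1-Lipschitz, (23) follows.

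We next show that the divergence in (22) nearly cancels the sum in (23). Put $\lambda=2a\delta$. Let $w_x$ be the number of occurrences of $x$ in $\mathbf Y'$, minus $\alpha\tau\bar p_x$. For each $\xi\in\{\pm1\}^q$,
$$\mathbb E_{Q'}e^{\lambda\langle\xi,w\rangle}\le\exp\Big(\alpha\tau\sum_x\bar p_x(e^{\lambda\xi_x}-1-\lambda\xi_x)\Big)=e^{\alpha\tau\lambda^2/2+o(1)}.$$
Averaging over $\xi$ and applying Donsker–Varadhan gives
$$D(P_{\mathbf Y'}\|Q')\ge\sum_x\mathbb E\psi(\lambda w_x)-\alpha\tau\lambda^2/2-o(1).\tag{24}$$

Given $\mathbf X$, we have $\lambda w_x=z+\zeta$. Here $z=2a\alpha\delta v_x$, and $\zeta$ is $\lambda$ times a centered binomial variable, with variance $\sigma=\lambda^2\alpha(1-\alpha)\nu_x$. Put $\sigma_x=\lambda^2\alpha(1-\alpha)\tau\bar p_x\le4a^3\alpha<1/4$. Uniformly in $\mathbf X$,
$$\mathbb E\psi(z+\zeta)\ge\psi(z/2)+\sigma_x/2-\sigma_x^2/4-o(1).\tag{25}$$
To prove this, consider two cases.

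- If $|v_x|>\tau^{3/4}$, then $|z|\to\infty$. Jensen's inequality gives $\mathbb E\psi(z+\zeta)\ge\psi(z)\ge2\psi(z/2)$, which suffices.
- Otherwise $\sigma=\sigma_x+o(1)$, $\mathbb E\zeta^3=o(1)$ and $\mathbb E\zeta^4\le3\sigma^2+o(1)$. We have $\psi''=e^{-2\psi}\ge1-2\psi$, $|\psi'''|\le1$ and $|\psi''''|\le2$. Taylor's theorem gives the lower bound $(1-\sigma)\psi(z)+\sigma/2-\sigma^2/4-o(1)$, and $(1-\sigma)\psi(z)\ge\psi(z/2)$.

Now $\sum_x\sigma_x=\lambda^2\alpha(1-\alpha)\tau$ and $\lambda^2\tau=4a^2q$. Combining (22)–(25),
$$I(T';\mathbf Y|S)\le\tau\bar\varphi+\tfrac12\alpha^2\lambda^2\tau+\tfrac14\sum_x\sigma_x^2+o(1)\le\tau\bar\varphi+6a^6\alpha^2q+o(1).\tag{26}$$

*6) Summation.* The walk is independent of $K$. Also $\mathbb E\cos2\theta_j(x)$ is a power of $\cos2\delta>0$, so $\mathbb E\cos^2\theta_j(x)\ge1/2$. By (3), (18), (21) and (26),
$$n(C^*-C)\ge\sum_{j\le N}\Pr\{K\ge j\}\Big(\frac{\alpha q}{256a}-7a^6\alpha^2q-o(1)\Big)\ge\frac N2\Big(\frac{\alpha q}{512a}-o(1)\Big).$$
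Since $N\sim\sqrt{2nL/(Mq)}$ and $a,\alpha,M$ are absolute constants, this proves (6). ∎

The upper bound extends to arbitrary CSIR. Giving $S$ to the receiver can only raise $C^*$, and removing all CSIR can only lower $C$. With no CSIR, the right side of (7) is reduced by at most $I(S;Y^n|T,P^N)$. Given $(T,P^N)$, the joint type of $(X^n,Y^n)$ is a sufficient statistic for $S$. So (5) remains valid after adding $q|\mathcal Y|\ln(n+1)/n$, where $\mathcal Y$ is the output alphabet.

The converse above used a specially designed channel and CSIT process. We now show that the order $n^{-1/2}$ needs neither. If one input distribution achieves the capacity of every $W_s$, then $C=C^*$ for all CSIT. Otherwise, under a rank condition, a memoryless link already produces the worst order.

*Theorem 2:* Fix channels $\{W_s\}$ and a prior of full support. Suppose that $p\mapsto(pW_s)_s$ is injective on input distributions, and that no input distribution achieves the capacity of every $W_s$. Then there is a state $s_1$ with the following property. Let the $U_i\in\{\pm1\}$ be independent given $S$, with mean $n^{-1/2}$ if $S=s_1$ and $-n^{-1/2}$ otherwise. Then $C^*-C=\Theta(n^{-1/2})$, with constants depending on the channels and the prior.

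For binary inputs, the second hypothesis implies the first. An example is a Z-channel and its mirror image, with the state fed back over a binary symmetric channel of crossover probability $(1-n^{-1/2})/2$.

*Proof:* The upper bound is (5). We prove the lower bound.

*1) An interval on which the optimal output moves.* Choose $s_1$ for which the optimal input distribution under the prior is not optimal. Let $\pi(z)$ give log-odds $z$ to $s_1$ and keep the prior proportions among the other states. By injectivity, $I_{\pi(z)}$ is strictly concave, with negative definite Hessian in the relative interior of each face of the simplex. Its maximizer $p(z)$ is unique and continuous. It is not constant, as one sees by letting $z\to\infty$.

Every interval contains a subinterval on which the support of $p(z)$ is constant: take a neighborhood of a point of largest support. There $p(z)$ is smooth, by the implicit function theorem.

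Suppose $p(z)$ were constant on all these subintervals. The laws $\pi(z)$ lie on a line, so each such constant would be stationary within its face for every $z$. Each face has at most one such point. Thus $p(z)$ would take finitely many values on a dense set, and would be constant by continuity, a contradiction.

By injectivity, there are therefore a state $s$ and a nondegenerate compact interval $J$ on which $Q_z=p(z)W_s$ is smooth, has constant support, and satisfies $\|Q_z-Q_{z'}\|\asymp|z-z'|$. We bound the right side of (4) conditionally on $S=s$, an event of fixed positive probability.

*2) One hidden bit per window.* The posterior log-odds are $Z_i=Z_0+\lambda\sum_{l\le i}U_l$, where $\lambda\sqrt n\to2$. Use $N=\lfloor n/\tau\rfloor$ windows of length $\tau=\lfloor\sqrt n\rfloor$. For each window, let $G$ record the unordered pair consisting of its CSIT string and the reversed string. Let $G$ also record the leftover CSIT symbols. The sign $B_j$ specifies which string occurred, and is an independent fair sign for a palindrome.

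Given $G$, the $B_j$ are independent, fair and independent of $T$. Since $G$ determines $Z_i$ at the window boundaries, the factor of $R$ in window $j$ is one of two product laws $Q_j^{\pm}$, selected by $B_j$. Let $\bar Q_j$ be their average. Let $\beta_j=Q_j^+(\mathbf Y_j)/(2\bar Q_j(\mathbf Y_j))$, which we identify with a law on signs.

The last term of (4) is at least $I(T;B^N|Y^n,G)$, because $G$ is a function of $U^n$. Fix $G$, and let $\bar R$ be the average of $R$ over $B^N$. By Bayes' rule,
$$\begin{align}
\mathbb ED(P_{Y^n|B^N}\|R)+I(T;B^N|Y^n)&=D(P_{Y^n}\|\bar R)+\mathbb ED\Big(P_{B^N|Y^n,T}\,\Big\|\,\prod_j\beta_j\Big)\\
&\ge\sum_j\big[D(P_{\mathbf Y_j}\|\bar Q_j)+\mathbb ED(\beta_j'\|\beta_j)\big],\tag{27}
\end{align}$$
where $\beta_j'=\Pr\{B_j=+\,|\,\mathbf Y_j,T,B^{j-1}\}$. The inequality follows from the product form of $\bar R$, the chain rule and convexity.

*3) The law of $\beta_j$ is spread out.* Let $\Sigma_i^\pm$ be the partial sums of a window's two strings. Call the window *good* if its starting log-odds lie in the middle third of $J$ and
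$$\max_i|\Sigma_i^\pm|<\sqrt\tau,\qquad\sum_i(\Sigma_i^+-\Sigma_i^-)^2>\tau^2/4.$$
This property is determined by $G$. After Brownian scaling, the displayed conditions define an open set of paths containing $t\mapsto2t(1-t)$. By Donsker's invariance principle, their probability is bounded below. They are independent of the starting log-odds. By the central limit theorem, the starting condition has probability bounded below in the second half of the block. So the expected number of good windows is $\Omega(\sqrt n)$.

In a good window, for large $n$, both log-odds paths $Z_i^\pm$ stay in $J$. They satisfy $\max_i|Z_i^+-Z_i^-|=O(\tau^{-1/2})$ and $\sum_i(Z_i^+-Z_i^-)^2\asymp1$. Under either of $Q_j^\pm$, the log-likelihood ratio $\ln(Q_j^+/Q_j^-)$ is thus a sum of independent terms of size $O(\tau^{-1/2})$. It has bounded mean, and variance bounded above and away from zero.

The Berry–Esseen theorem now gives $\epsilon_0>0$ with the following property. For every finite set $F$ there is $\epsilon\in(0,\epsilon_0)$ such that, for all large $n$ and all good windows, the event
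$$\beta_j\in[2\epsilon_0,1-2\epsilon_0],\qquad\operatorname{dist}(\beta_j,F)\ge\epsilon\tag{28}$$
has $\bar Q_j$-probability at least $3/4$.

*4) The law of $\beta_j'$ is not.* By causality, $(T,B^{j-1})$ determines two input strings, between which $B_j$ chooses. Let $k$ be the number of positions at which they select different rows of $W_s$. Let $\rho<1$ bound the Bhattacharyya coefficients between distinct rows. Then
$$\mathbb E\Big[\sqrt{\beta_j'(1-\beta_j')}\,\Big|\,T,B^{j-1}\Big]\le\rho^k.$$
Choose $k_0$ with $\rho^{k_0}\le\epsilon_0/8$. When $k\le k_0$, the posterior $\beta_j'$ lies in a finite set $F$ that depends only on $W_s$ and $k_0$. By Markov's inequality, with probability at least $7/8$,
$$\beta_j'\in F\cup[0,\epsilon_0)\cup(1-\epsilon_0,1].\tag{29}$$

Suppose $D(P_{\mathbf Y_j}\|\bar Q_j)\le1/32$. By Pinsker's inequality, (28) has true probability at least $5/8$. So (28) and (29) hold together with probability at least $1/2$, and they force $|\beta_j-\beta_j'|\ge\epsilon$. A second use of Pinsker's inequality gives $\mathbb ED(\beta_j'\|\beta_j)\ge\epsilon^2$.

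Every good window therefore contributes at least $\min(1/32,\epsilon^2)$ to (27), whatever the strategy. Averaging over $G$ and using (4) gives $n(C^*-C)=\Omega(\sqrt n)$. ∎

## IV. CONCLUSION

For finite quasi-static channels with the state known at the receiver, we showed that the capacity formulas of [1] and [2] differ in the worst case by order $\sqrt{q\ln q/n}$ as $n\to\infty$. For binary inputs, either the gap is zero for all CSIT, or a weak memoryless feedback link makes it of order $n^{-1/2}$.

Both lower bounds use CSIT whose law depends on $n$, and we do not claim them for a link that stays fixed as the block grows. The sharp constant remains open, as does the regime in which $q$ grows with $n$.
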